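# Finite Models Attaining the Generalized Cramér–Rao Bound with 0 < α < 1 Carry Bounded Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dhadumia and Kumar (2025) derived a generalized Cramér–Rao bound from the Basu–Harris–Hjort–Jones (BHHJ) divergence of order $\alpha$ and proposed its attainment as an optimality criterion for robust estimators. We ask how informative a model can be if it meets this criterion. We consider smooth, strictly positive models on finite sample spaces, with connected parameter sets and arbitrary dependence between observations. For $0<\alpha<1$, a $k$-parameter model attaining the bound everywhere has at most the Fisher–Rao volume of $\lambda_k/[\alpha(1-\alpha)]$ multinomial draws, whatever the actual sample size. The constant $\lambda_k$ is sharp as $\alpha\to0$. It lies between $1/2$ and $2^{1/k}/2$, and we determine $\lambda_1\approx0.633$ exactly. We also study the least factor by which an unbiased estimator with root mean square error at most $\sigma$ on $(0,1)^k$ must miss the bound at some parameter. The infimum over models is $1$ for $0<\alpha<1$, and has order $\sigma^{-(k+2)\alpha}$ as $\sigma\to0$ for $\alpha\ge1$.

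## I. Introduction

Information geometry measures a statistical model by its Fisher–Rao metric [1], [2]. Locally, this metric gives the Cramér–Rao lower bound (CRLB). Globally, its volume measures how much the data reveal about the parameter. We use the volume to find the limits of a recent generalization of the CRLB.

Throughout, a *model* is a family $S=\{p_\theta:\theta\in\Theta\}$ of strictly positive distributions on a finite set $\mathcal X$. The set $\Theta\subset\mathbb R^k$ is open and connected, and $\theta\mapsto p_\theta$ is smooth. A point of $\mathcal X$ represents the entire data set, so samples of any length and with any dependence are included. The Fisher information matrix and the Fisher–Rao volume are

$$G(\theta)=\sum_x p_\theta^{-1}\,\nabla p_\theta\nabla p_\theta^\top,\qquad \mathrm{Vol}(S)=\int_\Theta\sqrt{\det G(\theta)}\,d\theta .$$

The volume does not depend on the coordinates. For $n$ independent draws from an unknown distribution on $k+1$ letters, it equals $n^{k/2}\omega_k$, where

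$$\omega_k=\frac{\pi^{(k+1)/2}}{\Gamma((k+1)/2)}$$

is half the area of the unit sphere in $\mathbb R^{k+1}$. We therefore call

$$N(S):=\big(\mathrm{Vol}(S)/\omega_k\big)^{2/k}\tag{1}$$

the *effective sample size* of $S$. In the multinomial model, the empirical frequencies attain the classical CRLB for every $n$. Classical efficiency thus places no restriction on $N(S)$.

For robust estimation, Basu et al. [3] weight the score by $p_\theta^\alpha$ with $\alpha>0$. The associated BHHJ divergence induces the $\alpha$-Fisher information matrix

$$G^{(\alpha)}(\theta)=\sum_x p_\theta^{\alpha-1}\,\nabla p_\theta\nabla p_\theta^\top .$$

Let $T:\mathcal X\to\mathbb R^k$ be unbiased for $\theta$. Then $\sum_xT\,\nabla p_\theta^\top=\mathrm{Id}$. Hence $G$ and $G^{(\alpha)}$ are positive definite, and $1,T_1,\dots,T_k$ are linearly independent.

Put $Z=\sum_xp_\theta^{1-\alpha}$. Let $c$ and $V_{\alpha,\theta}[T]$ be the mean and covariance of $T$ under the escort distribution $p_\theta^{1-\alpha}/Z$, and let

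$$W(\theta):=Z\,V_{\alpha,\theta}[T]=\sum_xp_\theta^{1-\alpha}(T-c)(T-c)^\top .$$

The generalized CRLB of Dhadumia and Kumar [4], stated for arbitrary joint laws in [5, Th. 3], is

$$W(\theta)\ \ge\ [G^{(\alpha)}(\theta)]^{-1}\tag{2}$$

in the positive semi-definite order. In [4], an estimator giving equality is regarded as best, because its ordinary covariance then has the sandwich form associated with the BHHJ estimator. We say that $S$ *attains* (2) if some unbiased $T$ gives equality at every $\theta\in\Theta$.

Our main result is that, for $0<\alpha<1$, every model attaining (2) satisfies

$$N(S)\le\frac{\lambda_k}{\alpha(1-\alpha)},$$

where $\lambda_k<0.71$ is the best possible constant. For example, if $0.1\le\alpha\le0.9$, the whole data set is worth fewer than eight multinomial draws.

Section II reduces the problem to an affine isoperimetric inequality. Section III proves the main result and its sharpness. Section IV treats estimators that only come close to (2), and finds a transition at $\alpha=1$. Section V concludes.

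The closest earlier works describe the form of the attaining models. Naudts [6] proved an escort Cramér–Rao inequality that is attained by deformed exponential families. Dhadumia and Kumar [5] extended (2) to Bregman divergences and general supports, and characterized equality. Further extensions appear in [7]. Amari and Ohara [8] found the conformal description of the Fisher–Rao metric on $q$-exponential families that we use below. Bercher [9] studied related inequalities that are saturated by $q$-Gaussians. To our knowledge, no limit on the volume of attaining models was previously known.

## II. Attaining Models and the Geometry Induced on Them

In this section and the next, $0<\alpha<1$ and $r:=1/\alpha$.

Take $h:\mathcal X\to\mathbb R$ and $T:\mathcal X\to\mathbb R^k$ with $1,T_1,\dots,T_k$ linearly independent. For $\eta\in\mathbb R^k$, define $F(\eta)$ and $u_\eta$ by

$$u_\eta=h+\eta^\top T-F(\eta),\qquad\sum_x(u_\eta)_+^{\,r}=1 .$$

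Let $D=\{\eta:u_\eta>0\text{ on }\mathcal X\}$ and $\mathcal B(h,T)=\{u_\eta^r:\eta\in D\}$. This is the $\mathbb B^{(\alpha)}$-family of [5].

The epigraph of $F$ is the convex set $\{(\eta,t):\sum_x(h+\eta^\top T-t)_+^r\le1\}$. Thus $F$ is convex on $\mathbb R^k$, and $D$ is open and convex. Since $0<u_\eta\le1$ on $D$, linear independence shows that $D$ and $F|_D$ are bounded. By the implicit function theorem, $F$ is smooth on $D$.

Put $Y=T-\nabla F(\eta)$. Differentiating the normalization twice gives

$$\sum_xu_\eta^{r-1}Y=0,\qquad (r-1)\sum_xu_\eta^{r-2}YY^\top=Z\,\nabla^2F,\tag{3}$$

where $Z=\sum_x u_\eta^{r-1}$. In particular, $\nabla F=c$ and $\nabla^2F>0$.

The following characterization is known [5] (cf. [6]). We include a proof for completeness.

*Proposition 1.* A model attains (2) if and only if it is an open connected subset of some $\mathcal B(h,T)$, parametrized by the mean of $T$.

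*Proof.* Let $T$ be unbiased, and put $\Delta=T-c-[G^{(\alpha)}]^{-1}p_\theta^{\alpha-1}\nabla p_\theta$. Expanding the product gives

$$\sum_xp_\theta^{1-\alpha}\Delta\Delta^\top=W-[G^{(\alpha)}]^{-1}.$$

Equality in (2) therefore means that $\nabla(p_\theta^\alpha)=\alpha G^{(\alpha)}(T-c)$. Since $\Theta$ is connected, integration gives $p_\theta^\alpha=h+\eta(\theta)^\top T-t(\theta)$, where $\eta(\cdot)$ has the invertible Jacobian $\alpha G^{(\alpha)}$. Normalization and positivity give $t=F(\eta)$ and $\eta\in D$. The map $\eta(\cdot)$ is injective, since $\eta$ determines the distribution and hence the mean of $T$.

Conversely, on $\mathcal B(h,T)$ we have $\nabla_\eta p=rp^{1-\alpha}(T-c)$. The mean $\theta(\eta)$ of $T$ thus has Jacobian $rW>0$. Since $D$ is convex, $\theta(\cdot)$ is a diffeomorphism onto its image. Then $\nabla_\theta p=p^{1-\alpha}W^{-1}(T-c)$, which gives $G^{(\alpha)}=W^{-1}$. ∎

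Call a pair $(D,F)$ *admissible* if $D\subset\mathbb R^k$ is nonempty, bounded, open and convex, and $F:D\to\mathbb R$ is bounded and $C^2$ with $\nabla^2F>0$. For such a pair, define

$$B(\zeta,\eta)=F(\zeta)-F(\eta)-\nabla F(\eta)^\top(\zeta-\eta),\qquad w(\eta)=\sup_{\zeta\in D}B(\zeta,\eta).$$

*Proposition 2.* In the coordinates $\eta$, the Fisher information of $\mathcal B(h,T)$ satisfies

$$G(\eta)\le\frac1{\alpha(1-\alpha)}\,\frac{\nabla^2F(\eta)}{w(\eta)} .\tag{4}$$

*Proof.* The score is $rY/u_\eta$, so (3) gives

$$G(\eta)=\frac{Z}{\alpha(1-\alpha)}\nabla^2F(\eta).\tag{5}$$

For $\zeta\in D$, we have $u_\zeta=u_\eta+(\zeta-\eta)^\top Y-B(\zeta,\eta)$. Multiply by $u_\eta^{r-1}$, sum over $x$, and use (3). This yields

$$0<\sum_xu_\eta^{r-1}u_\zeta=1-Z\,B(\zeta,\eta).\tag{6}$$

Hence $Z\le1/w(\eta)$, and (4) follows from (5). ∎

The identities in (5) and (6) are essentially those of [8]. Inequality (4) no longer involves the sample space, and it leads to a purely geometric problem. Define

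$$\mathcal I(D,F)=\int_D\frac{\sqrt{\det\nabla^2F}}{w^{k/2}}\,d\eta,\qquad\Lambda_k=\sup\mathcal I(D,F),\qquad\lambda_k=\Big(\frac{\Lambda_k}{\omega_k}\Big)^{2/k},\tag{7}$$

where the supremum is over admissible pairs.

We need two facts about convex bodies in $\mathbb R^{k+1}$ [10, Chs. 5, 7 and 10]. Write $H_L$, $L^\circ$ and $|L|$ for the support function, polar body and volume of $L$. With $\mathbf n$ the outer unit normal, let

$$V_1(K,L)=\frac1{k+1}\int_{\partial K}H_L(\mathbf n)\,dA$$

be the mixed volume, so that $V_1(L,L)=|L|$.

- *General Brunn–Minkowski theorem.* The function $K\mapsto V_1(K,L)^{1/k}$ is concave under Minkowski combinations.
- *Blaschke–Santaló inequality.* If $L=-L$, then $(k+1)^2|L|\,|L^\circ|\le4\omega_k^2$.

The upper bound below follows a standard route to the centro-affine isoperimetric inequality (cf. [11]), with the width in place of the support function.

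*Theorem 1.* For every $k\ge1$,

$$\tfrac12\le\lambda_k\le\tfrac12\,2^{1/k}.\tag{8}$$

Moreover, let $\phi\approx1.131$ be the unique root in $(0,\pi/2)$ of $\phi\cot\phi=\log(4\cos\phi)$. Then

$$\Lambda_1=\frac{2\phi}{\sin\phi}\approx2.50,\qquad\lambda_1=\Big(\frac{2\phi}{\pi\sin\phi}\Big)^2\approx0.633 .\tag{9}$$

*Proof. Step 1: the upper bound in (8).* Let $K\subset\mathbb R^{k+1}$ be the closed convex hull of the graph of $F$, and let $L=(K-K)/2$. The graph lies in $\partial K$. It has outer normal $\nu=(\nabla F(\eta),-1)$ and area element $|\nu|\,d\eta$. From the definitions,

$$w(\eta)=H_K(\nu)+H_K(-\nu)=2H_L(\nu).$$

In particular, $w$ is continuous.

Since $L=-L$, we have $V_1(-K,L)=V_1(K,L)$. Concavity then gives $V_1(K,L)\le V_1(L,L)=|L|$. Therefore

$$\int_DH_L(\nu)\,d\eta\le(k+1)V_1(K,L)\le(k+1)|L| .$$

Since $\nabla F$ is injective,

$$\int_D\frac{\det\nabla^2F}{H_L(\nu)^{k+1}}\,d\eta\le\int_{\mathbb R^k}\frac{dy}{H_L(y,-1)^{k+1}}=\frac{k+1}2|L^\circ| .$$

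The last equality follows by writing the points of the lower half of $L^\circ$ as $t(y,-1)$ with $0<t\le1/H_L(y,-1)$. The Cauchy–Schwarz and Blaschke–Santaló inequalities now give

$$\mathcal I(D,F)^2\le2^{-k}\,\frac{(k+1)^2}2|L|\,|L^\circ|\le2^{1-k}\omega_k^2 .$$

*Step 2: the lower bound in (8).* Let $D$ be the unit ball and $F=-s$, where $s(\eta)=\sqrt{1-|\eta|^2}$. Then $\det\nabla^2F=s^{-k-2}$ and

$$B(\zeta,\eta)=\frac{1-\zeta^\top\eta-s(\zeta)s(\eta)}{s(\eta)}\le\frac2{s(\eta)} .$$

Hence $\mathcal I(D,F)\ge2^{-k/2}\int_Ds^{-1}\,d\eta=2^{-k/2}\omega_k$.

*Step 3: the upper bound in (9).* By affine invariance, take $D=(0,1)$. Then $w=\max(B_0,B_1)$, where

$$B_0(\eta)=\int_0^\eta zF''(z)\,dz,\qquad B_1(\eta)=\int_\eta^1(1-z)F''(z)\,dz .$$

These functions cross at a unique point $\eta^*$. On $(0,\eta^*)$ we have $w=B_1$, and $\rho=B_0/B_1$ increases from $0$ to $1$. Set

$$s=(1-\eta)(1-\rho),\qquad t=\frac s{1-s},\qquad x=\frac1{1-\eta},\qquad y=\frac{\rho'}{1-\rho}.$$

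Then $s$ decreases from $1$ to $0$, and $x+y=-s'/s$. Differentiation gives $\rho'=(1-s)F''/B_1$, that is, $F''/w=txy$.

For $\kappa>0$, put $m=(\sqrt{\kappa^2+t}-\kappa)/2$, so that $t=4m(m+\kappa)$. The inequality of arithmetic and geometric means gives

$$\sqrt{txy}\le\kappa x+m(x+y),\tag{10}$$

with equality exactly when $x/(x+y)=m/(2m+\kappa)$. Integrating and optimizing over $\kappa$, we get $\int_0^{\eta^*}\sqrt{F''/w}\le\Phi(1-\eta^*)$, where

$$\Phi(a)=\min_{\kappa>0}\{J(\kappa)-\kappa\log a\},\qquad J(\kappa)=\int_0^\infty\frac{m\,dt}{t(1+t)} .$$

By reflection, the integral over $(\eta^*,1)$ is at most $\Phi(\eta^*)$.

We claim that $\Phi$ is concave on $(0,1)$. We have

$$J'(\kappa)=-\int_0^\infty\frac m{2m+\kappa}\,\frac{dt}{t(1+t)},\qquad0<J''(\kappa)=\int_0^\infty\frac{dt}{2(1+t)(\kappa^2+t)^{3/2}}<\frac1\kappa .$$

Thus $J'$ increases from $-\infty$ to $0$, and the minimizer is the unique solution of $J'(\kappa)=\log a$. It follows that $\Phi'=-\kappa/a$ and $\Phi''=(\kappa-1/J'')/a^2<0$. This proves the claim, and so $\mathcal I(D,F)\le2\Phi(1/2)$.

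To evaluate $\Phi(1/2)$, take $\kappa=\cos\phi$ with $0<\phi<\pi/2$, and substitute $v=\sqrt{\kappa^2+t}$. Partial fractions give

$$J(\kappa)=\int_\kappa^\infty\frac{v\,dv}{(v+\kappa)(v^2+1-\kappa^2)}=\kappa\log(2\kappa)+\phi\sin\phi,$$

and hence $J'(\kappa)=\log(2\kappa)-\phi\cot\phi$. The equation $J'(\kappa)=-\log2$ becomes $\phi\cot\phi=\log(4\cos\phi)$. It has a root by the intermediate value theorem, and the root is unique because $J''>0$. At this root, $\Phi(1/2)=\phi/\sin\phi$.

*Step 4: an extremal function.* Fix this $\kappa$, and regard $m$ as a function of $s$. The function $g(s)=m/[s(2m+\kappa)]$ extends to a positive continuous function on $[0,1]$, with $g(1)=1/2$ and $sg(s)\le1/2$. Put

$$a(s)=\exp\Big(-\int_s^1g\Big),\qquad\eta=1-a(s),\qquad\rho=1-\frac s{a(s)} .$$

Here $a(0)=e^{J'(\kappa)}=1/2$. These formulas therefore define a $C^1$ function $\rho(\eta)$ on $[0,1/2]$, increasing from $0$ to $1$. Its derivative is $\rho'=(1-sg)/(a^2g)>0$, and $\rho'(0)=1$. Let

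$$f=\frac{\rho'}{\eta+(1-\eta)\rho},\qquad P(\eta)=\exp\int_\eta^{1/2}(1-z)f(z)\,dz .$$

Define $F''=Pf$ on $(0,1/2]$, and extend it symmetrically about $1/2$.

On $(0,1/2]$ we have $P'=-(1-\eta)F''$ and $(\rho P)'=\eta F''$. As $\eta\to0$, we have $f\sim1/(2\eta)$, so $\rho P\to0$. Hence $B_0=\rho P$. By symmetry, $B_1(1/2)=B_0(1/2)=1=P(1/2)$, so $B_1=P$ on $(0,1/2]$.

Since $B_0(1/2)$ and $B_1(1/2)$ are finite, $F$ is bounded, and the pair is admissible with $\eta^*=1/2$. Finally,

$$\frac x{x+y}=\frac{d\log a}{d\log s}=\frac m{2m+\kappa}.$$

So (10) holds with equality, and $\mathcal I(D,F)=2\Phi(1/2)$. ∎

## III. A Sharp Bound on the Effective Sample Size

We now state the main result. Let $N_k(\alpha)$ be the supremum of $N(S)$ over all $k$-parameter models, on all finite sets, that attain (2).

*Theorem 2.* For $k\ge1$ and $0<\alpha<1$,

$$N_k(\alpha)\le\frac{\lambda_k}{\alpha(1-\alpha)} .\tag{11}$$

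Moreover, $\alpha N_k(\alpha)\to\lambda_k$ as $\alpha\to0$, for each fixed $k$.

*Proof.* By Propositions 1 and 2, an attaining model satisfies $\mathrm{Vol}(S)\le[\alpha(1-\alpha)]^{-k/2}\Lambda_k$. This is (11).

For the converse, we construct models from an arbitrary admissible pair $(D,F)$. Fix a compact convex set $C\subset D$ with nonempty interior, and let $r=1/\alpha\to\infty$. For $z\in C\cap r^{-1}\mathbb Z^k$, put $\mu(z)=r^{-k/2}w(z)^{-r}$. Choose $A=A_r$ so large that

$$m(z):=\lceil A\mu(z)\rceil\le(1+1/r)A\mu(z)$$

for all these $z$. Let $\mathcal X$ have $m(z)$ letters with label $z$. On these letters, set

$$T=A^{-\alpha}\nabla F(z),\qquad h=A^{-\alpha}\big[w(z)+F(z)-z^\top\nabla F(z)\big].$$

Since $\nabla F(C)$ has nonempty interior, $1,T_1,\dots,T_k$ are linearly independent for large $r$. Let $S_r=\mathcal B(h,T)$, and call its domain $D_r$.

Fix $\eta$ in the interior of $C$. Then

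$$h+\eta^\top T=A^{-\alpha}\big[w(z)-B(\eta,z)+F(\eta)\big].$$

The strictly convex function $B(\cdot,z)$ has no maximum on the open set $D$. By continuity, $w(z)-B(\eta,z)$ therefore has a positive minimum over $z\in C$. To find the normalizer, consider, for bounded $t$ and large $r$,

$$\begin{aligned}\Psi_r(t)&=\sum_z\frac{m(z)}A\Big(w(z)-B(\eta,z)+\frac tr\Big)^r\\&=(1+O(1/r))\,r^{-k/2}\sum_z\Big(1+\frac{t-rB(\eta,z)}{r\,w(z)}\Big)^r .\end{aligned}$$

Put $\xi=\sqrt r(z-\eta)$ and $Q=\nabla^2F(\eta)$. The points $\xi$ lie on a lattice with cell volume $r^{-k/2}$. Also, $rB(\eta,z)\to\xi^\top Q\xi/2$ locally uniformly, and $rB(\eta,z)\ge\delta|\xi|^2$ for some $\delta>0$ independent of $r$. The summands thus have a Gaussian majorant, and the Riemann sums converge:

$$\Psi_r(t)\to e^{t/w(\eta)}\int_{\mathbb R^k}e^{-\xi^\top Q\xi/(2w(\eta))}\,d\xi .$$

The limit increases strictly from $0$ to $\infty$. Hence $\Psi_r(t_r)=1$ for a convergent sequence $t_r$. For large $r$, it follows that $\eta\in D_r$ and

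$$u_\eta=A^{-\alpha}U_r,\qquad U_r=w(z)-B(\eta,z)+t_r/r .$$

In particular, $S_r$ is nonempty, and it attains (2) by Proposition 1.

Insert a bounded continuous function of $\xi$ in the same Riemann sums. This shows that, under $u_\eta^r$, the vector $\xi$ converges in law to $\mathcal N(0,w(\eta)Q^{-1})$. Consequently $U_r\to w(\eta)$ in probability, and

$$\Xi_r:=\sqrt r\,\big(\nabla F(z)-\nabla F(\eta)\big)\ \Rightarrow\ \mathcal N(0,w(\eta)Q).$$

The score of $S_r$ at $\eta$ is $\sqrt r\,(\Xi_r-a_r)/U_r$ for a nonrandom vector $a_r$. Let $G_r$ be the Fisher information of $S_r$. For any unit vectors $v_r\to v$,

$$\liminf\frac{v_r^\top G_r(\eta)v_r}r=\liminf\,\mathbb E\,\frac{(v_r^\top\Xi_r-v_r^\top a_r)^2}{U_r^2}\ge\frac{v^\top Qv}{w(\eta)} .$$

To see this, pass to a subsequence on which $v_r^\top a_r$ converges in $[-\infty,\infty]$. Then apply Fatou's lemma, and bound the second moment below by the variance.

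By compactness of the unit sphere, $G_r(\eta)/r\ge(1-o(1))\,Q/w(\eta)$. Fatou's lemma in the variable $\eta$ gives

$$\liminf\,r^{-k/2}\,\mathrm{Vol}(S_r)\ge\int_C\frac{\sqrt{\det\nabla^2F}}{w^{k/2}}\,d\eta .$$

Taking the supremum over $C$ and $(D,F)$ yields $\liminf_{\alpha\to0}\alpha N_k(\alpha)\ge\lambda_k$. Together with (11), this proves the theorem. ∎

*Corollary 1.* Let $0<\alpha<1$, and suppose that $S$ attains (2). Then every unbiased estimator $\hat\theta$ in $S$, including the attaining one, satisfies

$$\sup_{\theta\in\Theta}\mathbb E_\theta|\hat\theta-\theta|^2\ \ge\ k\,\alpha(1-\alpha)\,\big(|\Theta|/\Lambda_k\big)^{2/k}.$$

*Proof.* Call the left side $\sigma^2$. The classical CRLB and the inequality of arithmetic and geometric means give $\det G(\theta)\ge(k/\sigma^2)^k$. Integrate the square root over $\Theta$ and apply (11). ∎

The next example shows that (11) can be close to the truth for moderate $\alpha$ as well.

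*Example 1.* Let $\alpha=1/2$ and $k=1$. On $m+2$ letters, take

$$u_\eta=(1-\eta+\gamma,\ \eta+\gamma,\ \gamma,\dots,\gamma),\qquad0<\eta<1,$$

where $\gamma=\gamma(\eta)>0$ solves $2\gamma+(m+2)\gamma^2=2\eta(1-\eta)$. The model $\{u_\eta^2\}$ attains (2) by Proposition 1. Merging its last $m$ letters leaves the Fisher information unchanged. As $m\to\infty$, both $\gamma$ and $\gamma'$ tend to $0$ pointwise. The Fisher information therefore tends to that of two Bernoulli$(\eta)$ trials. Fatou's lemma and (11) give

$$2\le N_1(1/2)\le4\lambda_1<2.54 .$$

## IV. Approximate Attainment of the Bound

Corollary 1 excludes exact attainment by very accurate estimators. We now ask how close such estimators can come, and we allow every $\alpha>0$.

Let $R(\theta)\ge1$ be the least number such that $W(\theta)\le R(\theta)[G^{(\alpha)}(\theta)]^{-1}$. Define

$$R^*_{k,\alpha}(\sigma)=\inf\ \sup_{\theta\in(0,1)^k}R(\theta).$$

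The infimum is over all models with $\Theta=(0,1)^k$ and all unbiased $T$ such that $\mathbb E_\theta|T-\theta|^2\le\sigma^2$ for every $\theta$.

*Theorem 3.*

(a) If $0<\alpha<1$, then $R^*_{k,\alpha}(\sigma)=1$ for every $\sigma>0$. The infimum is not attained when $\sigma^2<k\alpha(1-\alpha)\Lambda_k^{-2/k}$.

(b) If $\alpha\ge1$, there are constants $C_1,C_2>0$, depending only on $k$ and $\alpha$, such that for all sufficiently small $\sigma$,

$$C_1\,\sigma^{-(k+2)\alpha}\le R^*_{k,\alpha}(\sigma)\le C_2\,\sigma^{-(k+2)\alpha}.$$

*Proof.* Write $\|\cdot\|$ for the operator norm. We always have $R\le\|W\|\,\|G^{(\alpha)}\|$. If $W\ge\ell\,\mathrm{Id}$, then also $R\ge\ell\,\|G^{(\alpha)}\|$.

*Step 1: a rounding construction.* Let $\chi$ be the convolution of $(1-|t|)_+$ with a smooth even probability density supported in $[-1,1]$. Then

$$\int\chi=1,\qquad\sum_{j\in\mathbb Z}\chi(t-j)=1,\qquad\sum_{j\in\mathbb Z}j\,\chi(t-j)=t .$$

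For an integer $M\ge2$, let $\mathcal X=M^{-1}\mathbb Z^k\cap[-2,3]^k$ and $b_z(x)=\prod_i\chi(M(z_i-x_i))$. For $z\in[-1,2]^k$, the function $b_z$ is a distribution on $\mathcal X$ with mean $z$, supported within distance $2\sqrt k/M$ of $z$. Also, $\int_{\mathbb R^k}b_z(x)\,dz=M^{-k}$.

Suppose that $q_\theta$ is a smooth family of distributions on $\mathcal X$ with mean $\theta$, possibly with zeros. Let $\bar x$ be the average point of $\mathcal X$. For $0<\epsilon\le1/4$, put

$$p_\theta=(1-\epsilon)q_\theta+\frac\epsilon{|\mathcal X|},\qquad T(x)=\frac{x-\epsilon\bar x}{1-\epsilon}.\tag{12}$$

This is a strictly positive model, and $T$ is unbiased. Uniformly in $M$ and $\theta$, the estimator $T$ is bounded and

$$\mathbb E_\theta|T-\theta|^2=\sum_xq_\theta(x)|x-\theta|^2+O(\epsilon).$$

*Step 2: proof of (a).* We round a compactly supported $q$-Gaussian (cf. [9]). Let $s=\min(1,\sigma/2)$, and let $f$ be the probability density proportional to $(1-|z|^2/s^2)_+^{1/\alpha}$. It is $C^1$, and $\nabla f=-\gamma zf^{1-\alpha}$ for a constant $\gamma>0$. Integration by parts gives

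$$\int f^{1-\alpha}zz^\top dz=\gamma^{-1}\mathrm{Id}.\tag{13}$$

Use (12) with $q_\theta(x)=\int f(z)\,b_{\theta+z}(x)\,dz$. For a unit vector $v$, another integration by parts gives

$$v^\top\nabla q_\theta(x)=\gamma\int(v^\top z)f^{1-\alpha}\,b_{\theta+z}(x)\,dz .$$

By Hölder's inequality, $\int f^{1-\alpha}b_{\theta+z}(x)\,dz\le M^{-k\alpha}q_\theta(x)^{1-\alpha}$. The Cauchy–Schwarz inequality therefore gives

$$(v^\top\nabla q_\theta(x))^2\le\gamma^2M^{-k\alpha}q_\theta(x)^{1-\alpha}\int(v^\top z)^2f^{1-\alpha}\,b_{\theta+z}(x)\,dz .$$

Multiply by $(1-\epsilon)^2p_\theta^{\alpha-1}$, use $p_\theta\ge(1-\epsilon)q_\theta$, and sum over $x$. By (13), we obtain

$$\|G^{(\alpha)}(\theta)\|\le\gamma M^{-k\alpha}.$$

Next, a covariance is at most the second moment about any point, so $W\le\sum_xp_\theta^{1-\alpha}(T-\theta)(T-\theta)^\top$. Fix $M$ and let $\epsilon\to0$. Since $\alpha<1$, the right side converges uniformly in $\theta$ to

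$$M^{k\alpha}\cdot M^{-k}\sum_x\big(M^kq_\theta(x)\big)^{1-\alpha}(x-\theta)(x-\theta)^\top .$$

As $M\to\infty$, we have $M^kq_\theta(x)-f(x-\theta)\to0$ uniformly. By (13), the last display equals $M^{k\alpha}(\gamma^{-1}\mathrm{Id}+o(1))$, uniformly in $\theta$.

Taking $M$ large and then $\epsilon$ small makes $\sup_\theta R(\theta)$ arbitrarily close to $1$. It also makes the mean square error at most $\sigma^2$. The statement about non-attainment is Corollary 1.

*Step 3: the upper bound in (b).* Use (12) with $q_\theta=b_\theta$ and $\epsilon=M^{-2}$. The mean square error is $O(M^{-2})$. Since $\alpha\ge1$,

$$\|G^{(\alpha)}\|\le\sum_x|\nabla b_\theta(x)|^2=O(M^2),\qquad\|W\|=O\big(|\mathcal X|^\alpha\epsilon^{1-\alpha}\big)=O\big(M^{k\alpha+2\alpha-2}\big).$$

Thus $R=O(M^{(k+2)\alpha})$, and we may take $M$ of order $1/\sigma$.

*Step 4: the lower bound in (b).* Consider any model and estimator allowed in the definition of $R^*_{k,\alpha}(\sigma)$. Let $M=\lfloor1/(4\sigma)\rfloor$, and assume that $M\ge16k$. Partition $[0,1)^k$ into $M^k$ cubes of side $1/M$, with centres $\theta_j$. Let $A_j\subset\mathcal X$ be the set on which $T$ falls in cube $j$. By Chebyshev's inequality, $p_{\theta_j}(A_j)\ge3/4$.

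Number the cubes so that $a:=|A_0|$ is the smallest of the $|A_j|$, and so that cube $1$ shares a face with cube $0$. Then $p_{\theta_0}(A_0)-p_{\theta_1}(A_0)\ge1/2$. With $\beta=(1+\alpha)/2\ge1$, Hölder's inequality gives

$$\sum_x\big(p_{\theta_0}^\beta-p_{\theta_1}^\beta\big)^2\ge\sum_{x\in A_0}|p_{\theta_0}-p_{\theta_1}|^{1+\alpha}\ge2^{-1-\alpha}a^{-\alpha}.$$

For a unit vector $e$, we have $\sum_x(e^\top\nabla p_\theta^\beta)^2=\beta^2e^\top G^{(\alpha)}e$. Since $|\theta_0-\theta_1|=1/M$, some $\theta$ on the segment between these centres satisfies

$$\|G^{(\alpha)}(\theta)\|\ge\beta^{-2}2^{-1-\alpha}M^2a^{-\alpha}.\tag{14}$$

Fix this $\theta$, its escort mean $c$, and a unit vector $v$. Put $\delta=1/(16\sqrt k)$. Discard the cubes that meet either of the slabs

$$\{y:|v^\top(y-c)|<\delta\},\qquad\{y:|v^\top(y-\theta)|<\delta\}.$$

Each cube has diameter at most $\delta$, so the discarded cubes lie in two slabs of width $4\delta$. Some coordinate of $v$ has modulus at least $1/\sqrt k$. Hence each of these slabs meets the unit cube in volume at most $4\delta\sqrt k=1/4$. At least half of the cubes therefore remain.

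Let $E$ be the union of the sets $A_j$ over the remaining cubes. Then $|E|\ge aM^k/2$, and Chebyshev's inequality gives $p_\theta(E)\le\sigma^2/\delta^2$. The function $t\mapsto t^{1-\alpha}$ is convex and nonincreasing, so

$$v^\top W(\theta)v\ge\delta^2\sum_{x\in E}p_\theta^{1-\alpha}\ge\delta^2|E|^\alpha p_\theta(E)^{1-\alpha}\ge\delta^{2\alpha}\Big(\frac{aM^k}2\Big)^\alpha\sigma^{2-2\alpha}.\tag{15}$$

This holds for every unit vector $v$. When we multiply (14) and (15), the factor $a^\alpha$ cancels. Thus $R(\theta)$ is at least a constant times $M^{2+k\alpha}\sigma^{2-2\alpha}$, which has order $\sigma^{-(k+2)\alpha}$. ∎

*Corollary 2.* Fix $\alpha>0$ and a parameter set $\Theta$. Consider any sequence of models on finite sets with parameter set $\Theta$, and unbiased estimators $T_n$ that attain (2) at every $\theta$. Then $\sup_\theta\mathbb E_\theta|T_n-\theta|^2$ is bounded away from zero.

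*Proof.* For $\alpha<1$, apply Corollary 1. For $\alpha\ge1$, restrict to a cube in $\Theta$ and rescale it to $(0,1)^k$. This leaves $R$ unchanged, so Theorem 3(b) applies. ∎

## V. Summary and Concluding Remarks

We determined how far attainment of the generalized CRLB of [4] can serve as an optimality criterion for strictly positive models on finite sample spaces. For $0<\alpha<1$, attainment at every parameter limits the effective sample size to $\lambda_k/[\alpha(1-\alpha)]$, and the constant is sharp as $\alpha\to0$. In the same range, suitable models allow arbitrarily accurate estimators to come arbitrarily close to the bound. For $\alpha\ge1$, an unbiased estimator with small root mean square error $\sigma$ on the unit cube must exceed the bound somewhere by a factor of order at least $\sigma^{-(k+2)\alpha}$. This exponent is optimal. The sharpness statements refer to the class of all finite models, and we do not claim them for i.i.d. models.

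The key step is the positivity of the sum in (6). It bounds the conformal factor in (5) by the reciprocal of the width of a convex body, which makes the volume problem an isoperimetric one.

For $k\ge2$, we have determined $\Lambda_k$ only within a factor $\sqrt2$. We also do not claim that the factor $1/(1-\alpha)$ in (11) is needed as $\alpha\to1$. Negative $\alpha$, infinite sample spaces and the more general divergences of [5], [7] are not treated here.

## References

[1] C. R. Rao, "Information and the accuracy attainable in the estimation of statistical parameters," *Bull. Calcutta Math. Soc.*, vol. 37, pp. 81–91, 1945.

[2] S. Amari and H. Nagaoka, *Methods of Information Geometry*. AMS and Oxford University Press, 2000.

[3] A. Basu, I. R. Harris, N. L. Hjort, and M. C. Jones, "Robust and efficient estimation by minimising a density power divergence," *Biometrika*, vol. 85, pp. 549–559, 1998.

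[4] S. Dhadumia and M. A. Kumar, "A generalized Cramér–Rao bound using information geometry," arXiv preprint, July 2025.

[5] S. Dhadumia and M. A. Kumar, "Cramér–Rao type bounds for generalized exponential families," arXiv:2610.27679, 2026.

[6] J. Naudts, "Estimators, escort probabilities, and φ-exponential families in statistical physics," *J. Inequal. Pure Appl. Math.*, vol. 5, no. 4, art. 102, 2004.

[7] S. Dhadumia, "Generalized Cramér–Rao inequalities associated with (h,τ)-divergence and (h,τ)-exponential family," arXiv:2611.14346, 2026.

[8] S. Amari and A. Ohara, "Geometry of q-exponential family of probability distributions," *Entropy*, vol. 13, pp. 1170–1185, 2011.

[9] J.-F. Bercher, "On multidimensional generalized Cramér–Rao inequalities, uncertainty relations and characterizations of generalized q-Gaussian distributions," *J. Phys. A: Math. Theor.*, vol. 46, 095303, 2013.

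[10] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

[11] E. Lutwak, "The Brunn–Minkowski–Firey theory II: Affine and geominimal surface areas," *Adv. Math.*, vol. 118, pp. 244–294, 1996.
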